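# How Far Can We Trust Gauss? The Optimal Accuracy of Score-Based One-Run Audits of Non-Adaptive Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent one-run privacy auditor sums each canary's observations over $T$ steps and fits a Gaussian pair to the $m$ resulting scores. Its confidence bound has error of order $m^{-1/2}$. We determine how much of this accuracy follows from composition alone.

We consider auditors that see only the canary bits and scores. They must be valid for every post-processed, non-adaptive composition of $T$ steps, each satisfying $\nu/\sqrt T$-Gaussian differential privacy. Dependence and interference among canaries are unrestricted. For fixed $\nu$, fixed level $\alpha<1/4$ and large $m$, the smallest violation that such an auditor can detect with probability $1/2$ in independent Gaussian scores is
$$\Theta\left(\frac1{\sqrt m}+\frac1{\sqrt T+\ln m}\right),$$
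uniformly in $T$. In this setting, one run is therefore worth about $\min\{m,\,T+\ln^2m\}$ independent canaries.

## 1 Introduction

A privacy audit checks a claimed differential privacy (DP) guarantee against the behavior of an implementation. One-run audits [2, 3] randomize the presence of many canaries and execute the mechanism once. Their accuracy depends on how much independent evidence those canaries supply.

Agrawal, Wei, Singh, Magdon-Ismail and Zikas [1] obtain strong audits from the observation that a canary's score, being a sum over many steps, is nearly Gaussian. They build a confidence region by treating the scores as independent Gaussian samples. They also propose this view for other compositions that obey a central limit theorem (CLT).

A CLT for each canary, however, does not control the dependence between canaries. Composition might still control it, since a mechanism made of many independent steps has less freedom to be lucky on all canaries at once. This leads to our question:

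> If all we know is that a mechanism composes $T$ independent private steps, how accurately can we audit it from $m$ canary scores?

**Our contributions.** Throughout, the privacy parameter and the level are fixed and $m$ is large.

*Gaussian marginals do not justify the confidence region.* We give a mechanism with i.i.d. steps in which each canary's entire sequence follows the model of [1] exactly, with sampling rate one. Its privacy claim is correct. Yet the Gaussian-pair auditor reports a violation with probability tending to $1/2$ when $1\ll T\ll m$.

*A lower bound for every score-based auditor.* Suppose an auditor has level $\alpha<1/4$ on all post-processed non-adaptive compositions of $T$ equally private steps. Then it cannot detect, with probability $1/2$, violations below a constant times $m^{-1/2}+(\sqrt T+\ln m)^{-1}$. Once $m$ exceeds $T$, additional canaries do not improve this order until $m$ is exponential in $\sqrt T$.

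*A matching auditor under arbitrary interference.* Two simple tests together attain this rate on the same class, for every $T$. The main difficulty is that a step may depend on all canary bits in an arbitrary nonlinear way. We prove a general inequality showing that a Gaussian-DP mechanism gains no more from a lucky input than from lucky noise, up to constants and a $\sqrt m$ term.

## 2 Preliminaries

### 2.1 Gaussian differential privacy and hockey-stick divergence

Write $\delta_{P,Q}(\varepsilon)=\sup_E\,(P(E)-e^\varepsilon Q(E))$. If the privacy loss $\ln(dP/dQ)$ has density $q$ under $P$, then
$$\delta_{P,Q}(\varepsilon)=\int_\varepsilon^\infty(1-e^{\varepsilon-\ell})\,q(\ell)\,d\ell. \tag{1}$$
For unit-variance Gaussians with means $\nu$ apart, call this function $\delta_\nu$. Their privacy loss has density $g_{\nu^2}$, where
$$g_v(\ell)=(2\pi v)^{-1/2}\exp\left(-\frac{\ell^2}{2v}+\frac\ell2-\frac v8\right).$$

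The canary bits $b\in\{\pm1\}^m$ are uniform, and $b^i$ denotes $b$ with bit $i$ flipped. A mechanism with output laws $P_b$ is *$\nu$-GDP* if $\delta_{P_b,P_{b^i}}(\varepsilon)\le\delta_\nu(\varepsilon)$ for all $b$, $i$ and $\varepsilon\ge0$. Squared GDP parameters add under composition [12].

We use **Blackwell's theorem** [12, 13] in the following form. If $\delta_{P,Q}\ge\delta_{P',Q'}$ and $\delta_{Q,P}\ge\delta_{Q',P'}$ on $[0,\infty)$, then one randomized map sends $P$ to $P'$ and $Q$ to $Q'$. In particular, every neighboring pair of a GDP mechanism is a post-processing of a Gaussian pair.

The letters $C$ and $c_0,c_1,\dots$ denote positive constants depending only on $\nu$ and the level $\alpha$. The value of $C$ may change between lines.

### 2.2 Compositions and score-based auditors

**Definition 1 (Non-adaptive composition).** A mechanism belongs to $\mathcal C_T(\nu)$ if it has the following form.

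1. It draws a seed independently of $b$.
2. Given the seed and $b$, it draws independent outputs $X_1,\dots,X_T$. For each seed, every step $b\mapsto X_t$ is $\nu/\sqrt T$-GDP.
3. It computes scores $Y\in\mathbb R^m$ by any randomized function of the seed and $X=(X_1,\dots,X_T)$.

**Model A (Independent Gaussian scores).** Under $\mathcal G_\mu$, the scores are independent given $b$, with $Y_i\sim\mathcal N(b_i\mu/2,1)$.

After centering and scaling, this is Model 1 of [1] with sampling rate one.

**Definition 2 (Resolution).** A score-based auditor is a randomized test of $(b,Y)$. Let $\mathrm{gap}(m,T)$ be the infimum of $\mu-\nu>0$ for which some auditor rejects

- every member of $\mathcal C_T(\nu)$ with probability at most $\alpha$, and
- $\mathcal G_\mu$ with probability at least $1/2$.

A valid lower confidence bound on $\varepsilon$ yields a level-$\alpha$ test, by rejecting when the bound exceeds the claim. At fixed $\delta\in(0,\delta_\nu(0))$, the Gaussian $\varepsilon$ has positive derivative in $\mu$. Our lower bounds therefore hold at the same order for $\varepsilon$.

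## 3 Related Work

Steinke, Nasr and Jagielski [2] introduced valid one-run audits. They pointed to mechanisms that leak only occasionally as an obstacle, and suggested exploiting iterative structure. Mahloujifar, Melis and Chaudhuri [3] extended the approach to $f$-DP. Keinan, Shenfeld and Ligett [4] characterize the limits of guessing-based audits of pure DP, including all-or-nothing releases and interference. Our examples build on the idea of shared luck in [2, 4], but must spread it over independent steps with exact Gaussian privacy curves.

The closest work is [1], and Gaussian fitting also appears in Andrew et al. [7]. Pillutla et al. [8] account for correlated canaries over many runs. Recent sequential and nonparametric audits [9, 10] have guarantees for independent samples, and Dagréou et al. [11] reduce interference through canary design. We know of no earlier matching bounds in $m$ and $T$ for the class above.

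Xiang, Wang and Wang [5] view auditing as information transmission, as we do. Theorem 1 of Xiang et al. [6] states that independent channels stochastically minimize the number of wrong guesses among $f$-DP mechanisms. This would give resolution $O(m^{-1/2})$ for every $T$, and it cannot hold in that generality. In Model B below with $T=1$, the error rate of sign guessing converges to a nonconstant variable whose mean is the independent-channel rate.

Our upper bound uses information densities as in channel-coding converses [16], and semigroup interpolation [17]. The idea of extracting regularity from the deficit in an entropy inequality comes from stability results such as [18].

## 4 Methodology and Results

**Theorem 1 (Optimal resolution).** *Fix $\nu>0$ and $\alpha\in(0,1/4)$. There are $c_0,C,m_0$ such that, for all $m\ge m_0$ and $T\ge1$,*
$$c_0\left(\frac1{\sqrt m}+\frac1{\sqrt T+\ln m}\right)\le \mathrm{gap}(m,T)\le C\left(\frac1{\sqrt m}+\frac1{\sqrt T+\ln m}\right).$$

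| Number of steps | Optimal order |
|---|---|
| $T\le\ln^2m$ | $1/\ln m$ |
| $\ln^2m\le T\le m$ | $1/\sqrt T$ |
| $T\ge m$ | $1/\sqrt m$ |

We state the ingredients next and defer their proofs to the appendices.

### 4.1 Exact Gaussian marginals with invalid confidence regions

**Model B (Shared magnitudes).** Put $\nu_0=\nu/\sqrt T$. Step $t$ draws $A_t\sim|\mathcal N(\nu_0/2,1)|$. It then draws conditionally independent signs $s_{t,i}$, each positive with probability $1/(1+e^{-\nu_0A_t})$, and releases $X_{t,i}=b_is_{t,i}A_t$. The scores are the plain sums $Y_i=T^{-1/2}\sum_tX_{t,i}$.

**Proposition 1 (Proof in Appendix A).** *Model B belongs to $\mathcal C_T(\nu)$, and given $b$, each canary's observations are i.i.d. $\mathcal N(b_i\nu_0/2,1)$.*

*Fix $\varepsilon_0>0$ and $\delta=\delta_\nu(\varepsilon_0)$. Run the Gaussian-pair auditor of [1] with a confidence region lying within $O_P(m^{-1/2})$ of the sample means and standard deviations, such as its Bonferroni rectangle. If $T\to\infty$ and $m/T\to\infty$, it rejects the correct claim $(\varepsilon_0,\delta)$ with probability tending to $1/2$.*

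The Kolmogorov distance of each score from its Gaussian model is zero here, so no sharper CLT addresses this failure.

### 4.2 A lower bound for every auditor

An auditor might recognize Model B from the shape of the empirical score distribution. Our second construction removes that possibility. With probability close to $1/2$, its scores are within $o(1)$ in total variation of independent Gaussian scores that violate the claim.

**Proposition 2 (Proof in Appendix B).** *For $\alpha<1/4$, large $m$ and all $T$, the lower bound in Theorem 1 holds.*

### 4.3 A matching auditor

Let $I(\nu)$ be the mutual information between a uniform sign $b_1$ and an observation from $\mathcal N(b_1\nu/2,1)$.

> **Algorithm 1 (Information auditor).** The inputs are $b,Y,\nu,T$ and a sufficiently large constant $K=K(\nu,\alpha)$.
>
> 1. Compute $S=\sum_i\ln\bigl(1+\tanh(\nu b_iY_i/2)\bigr)$.
> 2. Reject if $S>mI(\nu)+K(\sqrt m+m/\sqrt T)$.

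To analyze this test, let $\bar P=2^{-m}\sum_bP_b$. Define the information density and its conditional mean by
$$\iota=\ln\frac{dP_b}{d\bar P}(X),\qquad G(b)=\mathbb E[\iota\mid b].$$
Privacy bounds $\mathbb E\iota$ by $mI(\nu)$, but an audit needs a quantile bound. Independence of the steps controls $\iota-G(b)$.

**Lemma 1 (Proof in Appendix D).** *For a mechanism in $\mathcal C_T(\nu)$ with any fixed seed, $\|\iota-G(b)\|_4\le C(\sqrt m+m/\sqrt T)$.*

The function $G(b)$ need not concentrate. For example, a mechanism can switch itself off gradually across a halfspace. We must exclude the possibility that it leaks less on some inputs in order to leak more on others.

**Theorem 2 (Proof in Appendix C).** *For every $\alpha\in(0,1)$ and every $\nu$-GDP mechanism on $\{\pm1\}^m$,*
$$\Pr\Bigl[\iota>mI(\nu)+C\bigl(\sqrt m+\|\iota-G(b)\|_4\bigr)\Bigr]\le\alpha.$$

The proof perturbs a small fraction of the bits. If $\iota$ fluctuates widely under this perturbation, the mechanism has spent privacy on features that the perturbation destroys. Such features carry little information, and the resulting loss outweighs the fluctuation.

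**Proposition 3 (Proof in Appendix D).**

(a) *Algorithm 1 has level $\alpha$ on $\mathcal C_T(\nu)$. It rejects $\mathcal G_\mu$ with probability at least $1/2$ whenever $C(m^{-1/2}+T^{-1/2})\le\mu-\nu\le\nu$.*

(b) *For large $m$, a test based on extreme scores has level $\alpha$ on all $\nu$-GDP mechanisms and power at least $1/2$ at $\mu=\nu+C/\ln m$.*

*Proof of Theorem 1.* Proposition 2 gives the lower bound. For the upper bound, use whichever test in Proposition 3 requires the smaller separation. For large $m$, that separation is below $\nu$. ∎

As a special case, consider one release $f(b)+\mathcal N(0,\mathrm{Id})$, where $f$ is any query of $\ell_2$-sensitivity $\nu$. It is distributed as the average of $m$ independent releases with noise variance $m$. Thus Algorithm 1 with $T=m$ is valid for all such mechanisms and has resolution $O(m^{-1/2})$. This requires no linearity, orthogonal canaries or background suppression.

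## 5 Discussion

For non-adaptive compositions, the $m^{-1/2}$ accuracy of Gaussian fitting can be attained without independence between canaries exactly when $T=\Omega(m)$. For smaller $T$, that accuracy requires further knowledge of the mechanism. The DP-SGD experiments of [1] use such knowledge, namely isotropic noise and negligible background at the canary coordinates. Our examples do not contradict those experiments.

The lower bound applies to every larger class of mechanisms, including adaptive compositions. It concerns auditors that see scores, and it does not cover those that inspect every step. Algorithm 1 is proved valid only for non-adaptive steps. We have not treated subsampled trade-off curves or optimized constants.

## Appendix A: The Shared-Magnitude Mechanism

*Proof of Proposition 1.* The $\mathcal N(\nu_0/2,1)$ densities at $a$ and $-a$ have ratio $e^{\nu_0a}$. Hence $s_{t,i}A_t\sim\mathcal N(\nu_0/2,1)$. The privacy loss of step $t$ for bit $i$ is $\nu_0s_{t,i}A_t$, which has density $g_{\nu_0^2}$. This proves the first assertion.

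Put $V=T^{-1}\sum_tA_t^2$, so that $\sqrt T(V-1)\Rightarrow\mathcal N(0,2)$. Given $(A_t)$, the variables $b_iY_i$ are i.i.d. and independent of $b$. Their mean is
$$T^{-1/2}\sum_tA_t\tanh(\nu_0A_t/2)=\nu V/2+O_P(1/T).$$
Their variance is $V+O_P(1/T)$ and their fourth moment is $O_P(1)$.

It follows that the whole confidence region lies within $o_P(T^{-1/2})$ of the parameters of the pair $\mathcal N(\pm\nu V/2,V)$. Hockey-stick divergence is Lipschitz in total variation, and hence locally Lipschitz in these parameters. Uniformly over the region, the divergence at $\varepsilon_0$ is therefore
$$\delta_{\nu\sqrt V}(\varepsilon_0)+o_P(T^{-1/2}).$$
Since $\partial_\mu\delta_\mu(\varepsilon_0)>0$, rejection coincides with $\{V>1\}$ outside an event of vanishing probability. ∎

## Appendix B: Lower Bound by Signed Gaussian Mixtures

*Proof of Proposition 2.* The class $\mathcal C_T(\nu)$ contains $\mathcal G_\nu$. By the Neyman–Pearson lemma, the power of any level-$\alpha$ test is at most
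$$\Phi\bigl(\Phi^{-1}(\alpha)+(\mu-\nu)\sqrt m/2\bigr).$$
This gives the $m^{-1/2}$ term. We now prove the other term.

**The steps.** For a small constant $\kappa>0$, chosen last, set
$$v_0=\frac{\nu^2}T,\qquad h=\frac{\nu^2}{2(T+\ln m)},\qquad \eta=\frac\kappa{\sqrt T+\ln m},\qquad \gamma=\frac\eta{h\sqrt T}\le\frac{2\kappa}{\nu^2}.$$
For $\xi\in\{-1,0,1\}$, define
$$q_\xi=g_{v_0}+\gamma\xi\,(g_{v_0}-g_{v_0-h}).$$
Since $h\le v_0/2$, we have $g_{v_0-h}/g_{v_0}\le\sqrt2e^{\nu^2/16}$. Thus $q_\xi$ is a positive probability density when $\kappa$ is small. Like every $g_v$, it satisfies $q_\xi(-\ell)=e^{-\ell}q_\xi(\ell)$.

Step $t$ draws a fresh uniform sign $\xi_t$, except that $\xi_T=0$ if $T$ is even. It then draws $L_{t,1},\dots,L_{t,m}$ independently from $q_{\xi_t}$, and releases $\xi_t$ and $(b_iL_{t,i})_i$. Its privacy loss for bit $i$ is $L_{t,i}$, whose unconditional density is $g_{v_0}$. Each step is therefore exactly $\nu/\sqrt T$-GDP.

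**The lucky event.** The sum $D=\sum_t\xi_t$ contains an odd number of signs, at least $T/2$ of them. It is positive with probability $1/2$, and its atoms have mass at most $\sqrt{2/T}$. Together with Chebyshev's inequality, this gives, for $a\in(0,1)$,
$$\Pr[a\sqrt T\le D\le\sqrt T/a]\ge\tfrac12-3a.$$
Fix $a$ so that the right side exceeds $2\alpha$. Condition on any $(\xi_t)$ in this event.

**The conditional privacy curve.** Write $u_v(\varepsilon)=\delta_{\sqrt v}(\varepsilon)$ and $\nabla u_v=u_v-u_{v-h}$. Direct differentiation gives $\partial_vu_v(\varepsilon)=g_v(\varepsilon)/2$.

The observed sum $b_i\sum_tL_{t,i}$ has privacy-loss density $q_{\xi_1}*\dots*q_{\xi_T}$ in both directions. By $g_v*g_{v'}=g_{v+v'}$ and (1), its hockey-stick divergence is
$$\delta^\xi=\prod_t(1+\gamma\xi_t\nabla)\,u_{\nu^2}=\sum_{k=0}^T\gamma^ke_k\nabla^ku_{\nu^2}, \tag{2}$$
where $e_k$ is the coefficient of $z^k$ in $\prod_t(1+\xi_tz)$.

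For complex $z$, this polynomial has modulus at most $\exp(|D||z|+T|z|^2/2)$. Cauchy's estimate at radius $\sqrt{k/T}$ gives
$$|e_k|\le C^k(T/k)^{k/2}\qquad(k\ge1).$$

Put $\varepsilon_*=4\nu\sqrt{\ln m}$. Fix $0\le\varepsilon\le\varepsilon_*$ and abbreviate $g=g_{\nu^2}(\varepsilon)$. For $v\in[\nu^2/2,\nu^2]$ and $j\ge1$, consider the complex circle about $v$ of radius $\nu^2j/(4(j+\ln m))$. On this circle $\varepsilon^2|1/z-1/v|\le Cj$, so $|g_z(\varepsilon)|\le C^jg$. Cauchy's estimate now yields
$$|\partial_v^jg_v(\varepsilon)|\le C^j(j+\ln m)^jg.$$

The difference $\nabla^ku_{\nu^2}$ equals $h^k$ times an average of $\partial_v^ku_v$ over $[\nu^2-kh,\nu^2]$, and $kh\le\nu^2/2$. So for $2\le k\le T$, term $k$ of (2) has absolute value at most
$$(C\eta)^kk^{-k/2}(k+\ln m)^{k-1}g\le C\eta\,(C\kappa)^{k-1}g.$$
Here we used $(k+\ln m)/\sqrt k\le\sqrt T+\ln m$.

Since $h\varepsilon_*^2\le C$, the first-order term satisfies $\gamma D\nabla u_{\nu^2}\ge2c_1\eta g$, with $c_1$ independent of $\kappa$. For small $\kappa$, therefore,
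$$\delta^\xi(\varepsilon)\ge\delta_\nu(\varepsilon)+c_1\eta g.$$
Also $\eta\varepsilon_*^2\le C$, so $\delta_\mu(\varepsilon)\le\delta_\nu(\varepsilon)+C(\mu-\nu)g$ for $0\le\mu-\nu\le\eta$. We conclude that
$$\delta^\xi\ge\delta_\mu\ \text{ on }[0,\varepsilon_*]\qquad\text{whenever }0\le\mu-\nu\le c_2\eta. \tag{3}$$

**Producing Gaussian scores.** Censor a sample from $\mathcal N(b_i\mu/2,1)$ by replacing it with zero when its magnitude exceeds $\varepsilon_*/\mu$. The resulting pair is symmetric. Its divergence is at most $\delta_\mu$ and vanishes beyond $\varepsilon_*$.

By (3) and Blackwell's theorem, a randomized map depending on $(\xi_t)$ converts $b_i\sum_tL_{t,i}$ into such a censored sample. On the lucky event, apply this map independently to every canary. Otherwise output zero scores.

For large $m$ we have $\mu\le2\nu$, so the probability of any censoring is at most
$$m\Pr\bigl[|\mathcal N(\mu/2,1)|>2\sqrt{\ln m}\bigr]=o(1).$$
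An auditor with power $1/2$ on $\mathcal G_\mu$ thus rejects this member of $\mathcal C_T(\nu)$ with probability at least $(\frac12-3a)(\frac12-o(1))>\alpha$. All estimates are uniform in $T$. ∎

## Appendix C: Quantiles of the Information Density

This appendix proves Theorem 2. Let $p(x\mid b)=dP_b/d\bar P$, which we may take to be positive by GDP. Put
$$R_i=\frac{p(X\mid b^i)}{p(X\mid b)},\qquad U=\iota-G(b).$$
Blackwell's theorem and Jensen's inequality give
$$\mathbb E[R_i\mid b]=1,\qquad \mathbb E[R_i^4\mid b]\le C,\qquad \mathrm{KL}(P_{b^i}\|P_b)\le\nu^2/2.$$

**Perturbing the input.** Let $Q_s$ be the semigroup that flips each bit at rate one. For $0<s\le1$, a bit has changed by time $s$ with probability $\rho=(1-e^{-2s})/2\in[s/3,s]$.

For $c\in\{\pm1\}^m$, let $\mathbb E_{s,c}$ refer to the following experiment. Draw independent signs $\zeta_i$, each negative with probability $\rho$. Set $b_i=c_i\zeta_i$ and draw $X\sim P_b$. Write $p_s(x\mid c)$ for the density of $X$, and define
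$$r_i=\frac{p_s(X\mid c^i)}{p_s(X\mid c)},\qquad w_i=\frac{\Pr(\zeta^i)}{\Pr(\zeta)}-1.$$
Flipping $c_i$ can be expressed either by flipping $b_i$ or by reweighting $\zeta$. Hence
$$r_i=\mathbb E_{s,c}[R_i\mid X]=1+\mathbb E_{s,c}[w_i\mid X]. \tag{4}$$
The $w_i$ are independent and centered, with $\mathbb Ew_i^2\le C/s$ and $\mathbb Ew_i^4\le C/s^3$.

**The deficit.** Let $\phi(z)=z\ln z-(1+z)\ln\frac{1+z}2$, and define
$$d_i=\mathbb E_{s,c}[\phi(R_i)-\phi(r_i)],\qquad \Delta_s(c)=\sum_id_i,\qquad \tau_s(c)=(\mathbb E_{s,c}U^4)^{1/4}.$$
Since $0\le\phi(z)\le(1+z)\ln2$, we have $d_i\le2$. Since $\phi''(z)=1/(z(1+z))$, Taylor's formula and (4) give
$$d_i\ge\frac12\,\mathbb E_{s,c}\frac{(R_i-r_i)^2}{(1+R_i+r_i)^2}.$$
By Hölder's inequality, every random variable $W$ in this experiment satisfies
$$|\mathbb E_{s,c}[W(R_i-r_i)]|\le C\|W\|_4\sqrt{d_i}. \tag{5}$$

**Lemma 2 (Gradient bound).** *With $\Delta=\Delta_s(c)$ and $\tau=\tau_s(c)$,*
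$$\sum_i\bigl(Q_sG(c^i)-Q_sG(c)\bigr)^2\le C\tau^2\bigl(\Delta+s^{-3/5}\Delta^{2/5}\bigr)+Cm.$$

*Proof.* Expectations and norms refer to $\mathbb E_{s,c}$. A change of measure gives
$$G(b^i)-G(b)=\mathbb E[UR_i\mid b]+\mathrm{KL}(P_{b^i}\|P_b).$$
Averaging and using $\mathbb EU=0$, we obtain
$$Q_sG(c^i)-Q_sG(c)=\mathbb E[U(R_i-r_i)]+\mathbb E[U(r_i-1)]+O(1).$$
By (5), the squares of the first terms sum to at most $C\tau^2\Delta$.

For the second terms, we may assume $\tau>0$. Put $v_i=\mathbb E[U(r_i-1)]/\tau$, so that $|v_i|\le C$. Define
$$V=\sum_iv_i^2,\qquad W=\sum_iv_iw_i,\qquad Z=\mathbb E[W\mid X]=\sum_iv_i(r_i-1).$$
Then $V=\mathbb E[UZ]/\tau\le\|Z\|_2$. Also $\|Z\|_2^2\le\mathbb EW^2\le CV/s$, so $V\le C/s$. Independence of the $w_i$ now gives
$$\mathbb EW^4\le C(V^2/s^2+V/s^3)\le CV/s^3.$$

The variable $W$ is a function of $b$, and $\mathbb E[R_i\mid b]=1$. Therefore, by (5) and Cauchy–Schwarz,
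$$V^2\le\mathbb E[WZ]=\sum_iv_i\,\mathbb E[W(r_i-R_i)]\le C(V/s^3)^{1/4}\sqrt{V\Delta}.$$
Rearranging gives $V\le Cs^{-3/5}\Delta^{2/5}$. The squares of the second terms sum to $\tau^2V$. ∎

**Lemma 3 (Fluctuation requires a deficit).** *For $0<\theta\le1$ and every $c$,*
$$\mathbb E_{\theta,c}|\iota-Q_\theta G(c)|\le C\tau_\theta(c)\sqrt{1+\theta\Delta_\theta(c)}+C\sqrt m.$$

*Proof.* Run the bit-flip chain $(B_u)_{u\le\theta}$ from $c$, and set $b=B_\theta$. The process $M_u=Q_{\theta-u}G(B_u)$ is a martingale from $Q_\theta G(c)$ to $G(b)$. Its predictable quadratic variation is the time integral of the sum in Lemma 2.

Put $\omega(s)=\theta^{-2/5}s^{-3/5}$, so that $\int_0^\theta\omega=5/2$. For $s\le\theta$, both $\Delta$ and $s^{-3/5}\Delta^{2/5}$ are at most $\omega(s)(1+\theta\Delta)$. Hence
$$\langle M\rangle_\theta\le C\sup_u\tau_{\theta-u}(B_u)^2\int_0^\theta\omega(\theta-u)\bigl(1+\theta\Delta_{\theta-u}(B_u)\bigr)\,du+Cm.$$

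The process $\tau_{\theta-u}(B_u)^4$ is a nonnegative martingale. Integrating Doob's maximal inequality gives
$$\mathbb E\sup_u\tau_{\theta-u}(B_u)^2\le2\tau_\theta(c)^2.$$
By (4), the ratio $r_i$ at $(\theta,c)$ is the conditional expectation, given $X$, of the ratio at $(\theta-u,B_u)$. Convexity of $\phi$ therefore gives
$$\mathbb E\Delta_{\theta-u}(B_u)\le\Delta_\theta(c).$$

Lenglart's inequality [15] states that $\mathbb E|M_\theta-M_0|\le3\,\mathbb E\langle M\rangle_\theta^{1/2}$ for square-integrable martingales. Apply it, followed by Cauchy–Schwarz and the last two bounds. Finally, add $\mathbb E_{\theta,c}|U|\le\tau_\theta(c)$. ∎

From now on $\mathbb E_c$ averages over uniform $c$, and $\mathcal E(f)=\mathbb E_c\sum_i(f(c)-f(c^i))^2$.

**Lemma 4 (A deficit costs information).** *For $0<\theta\le1$ and every $F:\{\pm1\}^m\to[0,1]$,*
$$\mathbb E_c\Bigl[F\cdot\bigl(Q_\theta G-mI(\nu)+\tfrac14\Delta_\theta\bigr)\Bigr]\le1+\tfrac12\nu^2\theta m+2\,\mathcal E(\sqrt F).$$

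*Proof.* Assume $a=\mathbb E_cF>0$, and write $F^i(c)=F(c^i)$. Draw $c$ with density $F/a$, and then draw $\zeta,b,X$ as in $\mathbb E_{\theta,c}$. Entropies $\mathsf H$ and mutual informations $\mathsf I$ refer to this joint law.

The density of $X$ relative to $\bar P$ is at most $1/a$. Consequently,
$$a^{-1}\mathbb E_c[F\,Q_\theta G]\le\ln(1/a)+\mathsf I(\zeta;X\mid c)+\mathsf I(c;X). \tag{6}$$
The $\zeta_i$ are independent, so
$$\mathsf I(\zeta;X\mid c)\le\sum_i\mathsf I(\zeta_i;X\mid c,\zeta_{-i})\le m\theta\nu^2/2.$$
The last step bounds each term by the average divergence from the output law at $\zeta_i=1$.

The chain rule, and the fact that conditioning reduces entropy, give
$$\mathsf I(c;X)\le\sum_i\Bigl(\ln2-\mathsf H(c_i\mid c_{-i},\zeta,X)-\mathsf I(c_i;\zeta\mid c_{-i},X)\Bigr). \tag{7}$$

*The entropy term.* Given $(c_{-i},\zeta)$, the mean $\beta_i$ of $c_i$ satisfies $|\beta_i|=|F-F^i|/(F+F^i)$. Its entropy is at least $\ln2-\beta_i^2$. By Blackwell's theorem, $X$ is a post-processing of the symmetric Gaussian channel from $c_i$, whose capacity is $I(\nu)$. Thus
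$$\ln2-\mathsf H(c_i\mid c_{-i},\zeta,X)\le I(\nu)+a^{-1}\mathbb E_c[F\beta_i^2].$$
Symmetrizing along each edge of the cube gives
$$\mathbb E_c[F\beta_i^2]=\tfrac12\,\mathbb E_c\frac{(F-F^i)^2}{F+F^i}\le\mathbb E_c(\sqrt F-\sqrt{F^i})^2.$$

*The information term.* Let $\Pi_{c,x}$ be the law of $\zeta$ given $c$ and $X=x$. It does not depend on $F$. The edge $\{c,c^i\}$ contributes to $a\,\mathsf I(c_i;\zeta\mid c_{-i},X)$ the amount
$$2^{-m}\int\min_\Pi\sum_{c'\in\{c,c^i\}}F(c')\,p_\theta(x\mid c')\,\mathrm{KL}(\Pi_{c',x}\|\Pi)\,d\bar P(x).$$
This expression is homogeneous and nondecreasing in the two weights $F(c')$. When both weights are one, the integral is $2[\mathsf I(c_i;\zeta,X)-\mathsf I(c_i;X)]$ for a uniform endpoint of the edge. By the definition of $\phi$, this equals $d_i$.

Since $\min(F,F^i)\ge F/2-(\sqrt F-\sqrt{F^i})^2$ and $d_i\le2$, we obtain
$$a\,\mathsf I(c_i;\zeta\mid c_{-i},X)\ge\tfrac12\mathbb E_c[\min(F,F^i)\,d_i]\ge\tfrac14\mathbb E_c[Fd_i]-\mathbb E_c(\sqrt F-\sqrt{F^i})^2.$$
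Substitute these bounds into (7) and (6), multiply by $a$, and use $a\ln(1/a)\le1$. ∎

*Proof of Theorem 2.* Put $\sigma=\sqrt m+\|\iota-G(b)\|_4$ and $\theta=1/\sigma$. Suppose that $\Pr[\iota>mI(\nu)+\lambda]\ge\alpha$ for some $\lambda\ge0$. We show that $\lambda\le C\sigma$.

Define
$$f_0(b)=\Pr[\iota>mI(\nu)+\lambda\mid b],\qquad f=Q_\theta f_0,\qquad F=(f-\alpha/2)_+^2.$$
Jensen's inequality gives $\mathbb E_cF\ge\alpha^2/4$. Fourier expansion on the cube gives
$$\mathcal E(\sqrt F)\le\mathcal E(f)=\sum_{J\subseteq[m]}4|J|e^{-4\theta|J|}\hat f_0(J)^2\le1/\theta.$$

Wherever $F(c)>0$, the event $\iota>mI(\nu)+\lambda$ has probability above $\alpha/2$ under $\mathbb E_{\theta,c}$. At every such $c$, Lemma 3 and the arithmetic–geometric mean inequality give
$$\begin{aligned}Q_\theta G-mI(\nu)&\ge\lambda-\tfrac2\alpha\,\mathbb E_{\theta,c}|\iota-Q_\theta G|\\&\ge\lambda-\tfrac14\Delta_\theta-C\bigl(\tau_\theta+\theta\tau_\theta^2+\sqrt m\bigr).\end{aligned}$$
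Insert this into Lemma 4. The deficit terms cancel. Since $\mathbb E_c\tau_\theta^4\le\sigma^4$, what remains is
$$\lambda\alpha^2/4\le C\bigl(\sigma+\theta\sigma^2+\theta m+1/\theta\bigr)\le C\sigma.\qquad∎$$

## Appendix D: Missing Proofs for Section 4.3

*Proof of Lemma 1.* We use the following consequence of Burkholder's inequality [14]. For martingale differences $D_j$,
$$\Bigl\|\sum_jD_j\Bigr\|_4^2\le C\sum_j\|D_j\|_4^2. \tag{8}$$

Merge the steps into $n=\min(m,T)$ groups of nearly equal size, and relabel their outputs $X_1,\dots,X_n$. Each group is $\nu_1$-GDP with $\nu_1=\nu\sqrt{2/n}$. Let $\iota_t$ be the information density between $b$ and $X_t$. Let $\iota_{-t}$ be the one between $b$ and the remaining outputs $X_{-t}$.

Put $\pi_i=\mathbb E[b_i\mid X_t,b_{<i}]$. By convexity of hockey-stick divergence, the channel from $b_i$ to $X_t$ is $\nu_1$-GDP given $b_{<i}$. Blackwell's theorem and Jensen's inequality then give $\|\pi_i\|_8\le C\nu_1$. Moreover,
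$$\iota_t=\sum_i\ln(1+b_i\pi_i)\le\sum_i(b_i-\pi_i)\pi_i+\sum_i\pi_i^2.$$
The first sum on the right is a martingale in $i$. By (8),
$$\|(\iota_t)_+\|_4\le C(\sqrt m\,\nu_1+m\nu_1^2)\le Cm/n.$$

Conditional independence gives $\iota-\iota_{-t}=\iota_t-J_t$, where $J_t$ is the information density between $X_t$ and $X_{-t}$. Both $e^{-J_t}$ and $e^{-(\iota-\iota_{-t})}$ have expectation at most one. The negative parts of $J_t$ and $\iota-\iota_{-t}$ therefore have bounded fourth moments, and
$$\|\iota-\iota_{-t}\|_4\le Cm/n.$$

Now reveal $X_1,\dots,X_n$ in order, starting from $b$. Given $b$, the output $X_t$ is independent of $X_{-t}$. So the $t$-th Doob martingale difference of $\iota$ has $L^4$ norm at most $2\|\iota-\iota_{-t}\|_4$. By (8), $\|\iota-G(b)\|_4\le Cm/\sqrt n$. ∎

*Proof of Proposition 3(a).* Condition on the seed. For every score vector $y$, we have $2^{-m}\sum_be^{S(b,y)}=1$. A change of measure gives $\mathbb Ee^{S-\iota}\le1$, so
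$$\Pr[S>\iota+\ln(2/\alpha)]\le\alpha/2.$$
Together with Lemma 1 and Theorem 2 at level $\alpha/2$, this proves validity for large $K$.

Under $\mathcal G_\mu$ with $\mu\in[\nu,2\nu]$, the summands of $S$ are i.i.d. with bounded variance. Their mean equals $I(\nu)$ at $\mu=\nu$. Its derivative in $\mu$ is continuous and positive, because each summand is strictly increasing in $b_iY_i$. Thus $\mathbb ES\ge mI(\nu)+c_3m(\mu-\nu)$, and Chebyshev's inequality gives the stated power. ∎

*Proof of Proposition 3(b).* Let $\mu=\nu+K/\ln m$ for a large constant $K$, and let $\varepsilon=\frac\nu2\sqrt{\ln m}$. Take $m$ large enough that $\mu\le2\nu$ and $\varepsilon\ge1$. Define
$$H(b,y)=\sum_i\Bigl(\mathbf 1\{b_iy_i>\varepsilon/\mu\}-e^\varepsilon\,\mathbf 1\{b_iy_i<-\varepsilon/\mu\}\Bigr),$$
and reject when $H\ge m\delta_\mu(\varepsilon)/2$.

Under $\mathcal G_\mu$, the mean of $H$ is $m\delta_\mu(\varepsilon)\ge m^{7/8-o(1)}$. Its variance is at most $me^{2\varepsilon}=m^{1+o(1)}$. The power therefore tends to one.

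For validity, put
$$\chi(b,y)=\min\left\{1,\ \exp\frac{H(b,y)}{\varepsilon(1+e^\varepsilon)}\right\}.$$
Flipping one bit of $b$ changes $\chi$ by a factor of at most $e^{1/\varepsilon}$. Apply the DP inequality at parameter $\varepsilon-1/\varepsilon$, between $b$ and $b^i$, to the function $y\mapsto\chi(b,y)\mathbf 1\{b_iy_i>\varepsilon/\mu\}$. Averaging over $b$ and summing over $i$ gives
$$\mathbb E[\chi H]\le m\,\delta_\nu(\varepsilon-1/\varepsilon).$$
Pointwise, $\chi H\ge H_+-\varepsilon e^\varepsilon$. By Markov's inequality, the rejection probability is at most
$$2\,\delta_\nu(\varepsilon-1/\varepsilon)/\delta_\mu(\varepsilon)+o(1).$$

For every $\ell\ge\varepsilon$,
$$\ln\frac{g_{\nu^2}(\ell-1/\varepsilon)}{g_{\mu^2}(\ell)}\le C+\frac{\ell^2}{\varepsilon^2}\Bigl(\nu^{-2}-c_4(\mu-\nu)\varepsilon^2\Bigr).$$
Since $(\mu-\nu)\varepsilon^2=K\nu^2/4$, the right side is at most $\ln(\alpha/4)$ when $K$ is large. By (1), the rejection probability is then at most $\alpha/2+o(1)\le\alpha$. ∎
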